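# Ranking Bandits with Observable Browsing Depth: The Optimal Regret for Every Depth Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A carousel or scrolling feed records how many items each user has seen. The known optimal regret for this feedback is a constant times $\log T$, and the constant does not depend on how deeply users browse. That result fixes the depth distribution before letting $T$ grow, so it does not describe lists whose deep slots are rarely reached. We determine the optimal instance-dependent regret, including its leading constant, uniformly over all depth distributions and horizons. The answer is an explicit formula, established by finite-time lower and upper bounds. One algorithm attains it without knowing the distribution or the horizon. We also determine the regret of Thompson sampling to the same precision. Thompson sampling is asymptotically optimal for each fixed depth distribution, but it is not uniformly optimal: its worst-case asymptotic ratio to the optimum is exactly $e$. The optimal formula extends to exposure that depends on the displayed items through a random matroid, which includes sleeping bandits with stochastic availability.

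## 1 Introduction

A recommender system learns which items are attractive by showing them to users, and it pays for this information in lost clicks. In a ranked list the price depends on the slot. Testing a doubtful item at the top is fast, but displaces an excellent item. Testing it far down displaces a mediocre item, but few users get there.

Yasuda, Nakamura and Nguyen [1] study this problem when each user's browsing depth is observed. There are $K$ items with click probabilities $\theta_1>\dots>\theta_K$ and $L$ slots, and slot $j$ is seen with probability $P_j$. For fixed $P$ with $P_L>0$, they identify the optimal regret as
$$
(1+o(1))\sum_{i>L}\frac{\theta_L-\theta_i}{d(\theta_i,\theta_L)}\log T, \tag{1}
$$
where $d$ is the Bernoulli Kullback–Leibler divergence. Their algorithm OD-DMED-L approaches this value by exploring in the last slot. They leave open a guarantee for Thompson sampling (OD-TS), the best method in their experiments.

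Formula (1) does not contain $P$. It is the same whether the last slot is reached by every user or by one in a billion, it jumps at $P_L=0$, and it vanishes for a feed with $L=K$. It therefore leaves open how browsing depth affects the cost of learning. This paper answers that question with four results.

- **The optimal regret.** Put $\tilde P_j=\max\{P_j,1/T\}$, with $P_j=0$ for $j>L$. To first order, uniformly in $P$ and $T$, the optimal regret is
$$
\Phi=\sum_{1\le k<i\le K}(\theta_k-\theta_{k+1})\,\max_{m\le k}\frac{\log(\tilde P_m/\tilde P_{k+1})}{d(\theta_i,\theta_m)}. \tag{2}
$$
The lower bound holds even for learners that know $P$ and $T$ (Theorem 1).
- **An algorithm that attains it.** OD-Frontier knows neither $P$ nor $T$ and has no tuning parameter. Its finite-time bound has no factor $1/P_L$ (Theorem 2).
- **The exact regret of Thompson sampling.** OD-TS follows a different explicit formula $\Psi$ (Theorem 3). Both formulas reduce to (1) for fixed $P$, which settles the optimality of OD-TS in the setting of [1]. In general $\Phi\le\Psi\le e\Phi$, and $e$ cannot be improved (Theorem 4).
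- **Item-dependent exposure.** The optimal formula and the algorithm extend to availability filters, category caps and any other observed random matroid (Theorem 5).

### Related Work

The constant in (1) is the multiple-play version [3] of the Lai–Robbins constant [2]. Lagrée et al. [4] noted that it remains a lower bound in the position-based model when examination is observed. Combes et al. [5] obtained optimal ranking algorithms that explore in one designated slot. Komiyama et al. [6] proved that Thompson sampling attains (1) when all $L$ slots are always seen. In these asymptotic results the examination probabilities are fixed.

Bounds that avoid inverse examination probabilities are known for triggered semi-bandits [7] and general click models [8], without the optimal constant. Wagenmaker and Foster [9] study when the classical asymptotic constant can be attained in finite time. Here the leading term itself changes. Agarwal et al. [20] treat attention windows in a different model, where each user selects one item.

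The closest earlier work is by Degenne, Garcelon and Perchet [10]. They consider a single-play bandit with free observations arriving at rate $\epsilon$, and show that the regret is $\sum_i\log(1/\epsilon)/\Delta_i$ up to constants and lower-order terms. A ranked list has a whole ladder of observation rates and prices, and we obtain exact constants for it. Our lower bound borrows their idea of stopping the clock when free observations begin, together with a finite-time change of measure as in [11].

OD-Frontier uses KL-UCB indices [12] and the exponential weights of minimum empirical divergence and Maillard sampling [13, 14]. Its new element is the choice of slot. The analysis of OD-TS uses the posterior-odds argument of Agrawal and Goyal [15]. Thompson sampling is known to be suboptimal in linear bandits, where arms share information [16]. Our items share none, so the loss has a different cause. The averaging window that produces $e$ resembles one used in speed scaling [17].

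**Table 1.** Instance-dependent guarantees that apply to observable depth.

| Method | Depth distributions | Leading term |
|---|---|---|
| Multiple-play TS [6] | Every user sees all $L$ slots | Optimal |
| OD-DMED-L [1] | Fixed, with $P_L>0$ | $1+\alpha$ times optimal, for its parameter $\alpha>0$ |
| TopRank [8] | All | $O(\log T)$ |
| OD-TS (Theorems 3, 4) | All | $\Psi$, up to $e$ times optimal |
| OD-Frontier (Theorem 2) | All | $\Phi$, optimal |

## 2 Problem Setting

There are $K\ge2$ items and $L\le K$ slots. Write $[k]=\{1,\dots,k\}$. For the analysis, label the items so that $1>\theta_1>\dots>\theta_K>0$. The learner does not know this order.

In round $t$ the learner chooses a permutation $\boldsymbol a(t)$ of $[K]$, whose first $L$ entries fill the slots. The user's depth $V(t)\in[L]$ is drawn independently of everything else, with $P_j=\mathbb P\{V(t)\ge j\}$. The items $a_1(t),\dots,a_{V(t)}(t)$ are *exposed*, and each exposed item $i$ is clicked independently with probability $\theta_i$. The learner observes $V(t)$ and these clicks. This is the model of [1], except that we allow $L=K$ and $P_L=0$.

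The expected regret of a learner $A$ is
$$
R_A=R_A(\theta,P,T)=\mathbb E\sum_{t=1}^T\sum_{j=1}^K P_j\,(\theta_j-\theta_{a_j(t)}).
$$
Let $n_i(t)$ and $s_i(t)$ count the exposures and clicks of item $i$ through round $t$, and let $\hat\theta_i=s_i/n_i$. We use
$$
d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad d^+(x,y)=d(x,y)\mathbb 1\{x<y\},
$$
$$
g_k=\theta_k-\theta_{k+1},\qquad \Delta_{m,i}=\theta_m-\theta_i,\qquad D_{m,i}=d(\theta_i,\theta_m)\quad(m\le i).
$$
The depth distribution and the horizon enter through
$$
\tilde P_j=\max\{P_j,1/T\},\qquad \lambda_j=\log(1/\tilde P_j),\qquad H=\lambda_K.
$$
Thus $0=\lambda_1\le\dots\le\lambda_K=H$, and $H=\log T$ when $L<K$. Formula (2) reads
$$
\Phi=\sum_{k<i}g_kN_{k,i},\qquad N_{k,i}=\max_{m\le k}\frac{\lambda_{k+1}-\lambda_m}{D_{m,i}}.
$$
For fixed $\theta$, $\Phi$ lies between two positive multiples of $H$. For the lower estimate, take $m=1$, $k=K-1$ and $i=K$.

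## 3 Proposed Method

### 3.1 Observable-Depth Frontier Exploration

Suppose the data make it plausible, to degree $e^{-n_id(\hat\theta_i,\theta_m)}$, that item $i$ belongs in slot $m$. The importance of that possibility is proportional to $P_m$. OD-Frontier therefore exposes $i$ at a rate proportional to the product of these two quantities. It delivers this rate through the *deepest* slot able to supply it, which may lie far below slot $m$.

Let $w_n=K^2(n+1)^3$. From the data available before round $t$, define
$$
\phi_i(y)=\min\{1,\;w_{n_i}e^{-n_id^+(\hat\theta_i,y)}\},\qquad U_i=\max\{y\in[0,1]:\phi_i(y)=1\},
$$
with $\phi_i\equiv1$ if $n_i=0$. The function $\phi_i$ is nonincreasing. Let $\hat P_j$ be the fraction of earlier users with depth at least $j$, with $\hat P_j=1$ in the first round.

**Algorithm 1 (OD-Frontier).** In each round:

1. Sort the items by decreasing $U_i$ to obtain the *base ranking* $(b_1,\dots,b_K)$. Break ties by a fixed rule.
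2. Draw an item $i$ uniformly at random, and let $r$ be its base rank.
3. Compute its rate and its slot,
$$
x_i=\max_{m\le r}\hat P_m\,\phi_i(U_{b_m}),\qquad j_i=\max\{j\le r:\hat P_j\ge x_i\}. \tag{3}
$$
4. If $j_i<r$, then with probability $x_i/\hat P_{j_i}$ *promote* $i$ to slot $j_i$, shifting the intervening items down by one.
5. Present the resulting ranking, and update the counts and $\hat P$.

A round requires one sort and one index update per exposed item.

### 3.2 Observable-Depth Thompson Sampling

We also analyze OD-TS from [1]. In each round it draws independent samples $\tilde\theta_i\sim\mathrm{Beta}(1+s_i,1+n_i-s_i)$ and ranks the items by decreasing $\tilde\theta_i$.

## 4 Regret Analysis

### 4.1 Finite-Time Regret Lower Bound

**Theorem 1.** *Fix $\theta,P,T$ and $0<\varepsilon<\min\{g_1,\dots,g_{K-1},1-\theta_1\}$. For $m<i$, let $\theta^{m,i}$ be $\theta$ with its $i$th entry replaced by $\theta_m+\varepsilon$. Suppose that a learner $A$, which may know $P$ and $T$, has regret at most $B\ge1$ on $\theta$ and on every $\theta^{m,i}$. Then*
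$$
R_A(\theta,P,T)\ge\sum_{k<i}g_k\max_{m\le k}\frac{\lambda_{k+1}-\lambda_m-\log(96B/\varepsilon)}{d(\theta_i,\theta_m+\varepsilon)}-K.
$$

*Proof.* See Appendix A. ∎

*Remark 1.* Until time $t\approx1/\tilde P_{k+1}$, slots below $k$ are hardly ever seen. If item $i$ were better than item $m$, overlooking it until then would cost order $tP_m$. Ruling this out takes about $\log(tP_m)/D_{m,i}$ exposures. These must come from the first $k$ slots, and each costs $g_k$ for crossing the boundary between slots $k$ and $k+1$. Summing over boundaries and items gives $\Phi$.

### 4.2 Finite-Time Upper Bound for OD-Frontier

**Theorem 2.** *Let $\delta_i=\theta_{\min\{i-1,L\}}-\theta_i$. There is an absolute constant $C$ such that, for all $K,L,\theta,P,T$ and $0<\varepsilon\le1/2$,*
$$
R_{\text{OD-Frontier}}\le\frac{\Phi}{1-\varepsilon\log(e/\varepsilon)}+C\sum_{i=2}^K\frac1{\delta_i}\left(\frac1{\varepsilon^2}+\log\frac{K(2+H)}{\delta_i}\right).
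$$
*Moreover, $R_{\text{OD-Frontier}}\le C\sqrt{KT\,\mathbb E[V(1)]\log(KT)}$.*

*Proof.* See Appendix B. ∎

For fixed $\theta$ and $H\ge8$, the choice $\varepsilon=H^{-1/3}$ gives regret at most $\Phi+O(H^{2/3}\log H)$, uniformly in $P$ and $T$.

**Definition 1.** Let $(P,T)$ run through a sequence along which $H\to\infty$. A learner, which may be told $P$ and $T$, is *consistent* along the sequence if its regret is $o(e^{aH})$ for every $a>0$ and every vector of distinct click probabilities in $(0,1)$, in any order.

For fixed $P$ and $L<K$, this is the usual requirement of $o(T^a)$ regret.

**Corollary 1.** *Fix $\theta$. Along every sequence $(P,T)$ with $H\to\infty$, every consistent learner satisfies $\liminf R_A/\Phi\ge1$, and $R_{\text{OD-Frontier}}/\Phi\to1$.*

*Proof.* Consistency allows $\log B=o(H)$ in Theorem 1. Divide by $\Phi$, take the lower limit, and let $\varepsilon\downarrow0$. Theorem 2 shows that OD-Frontier is consistent and gives the matching upper limit. ∎

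### 4.3 Exact Regret of OD-TS

For each item $i$, consider the lower envelope of $i$ lines,
$$
\ell_i(u)=\min_{m\le i}\,(\lambda_m+uD_{m,i}),\qquad u\ge0.
$$
For $j<i$, let $\nu_{j,i}$ be the length of the possibly empty interval on which line $j$ attains the minimum. Line $i$ is constant and is minimal exactly when $u\ge N_{i-1,i}$. Hence
$$
\sum_{j<i}\nu_{j,i}=N_{i-1,i}. \tag{4}
$$
Define
$$
\Psi=\sum_{j<i}\Delta_{j,i}\,\nu_{j,i}.
$$

**Theorem 3.** *For every $\theta$ and $\rho>0$ there is a constant $C(\theta,\rho)$ such that, for all $P$ and $T$,*
$$
|R_{\text{OD-TS}}-\Psi|\le\rho H+C(\theta,\rho).
$$

*Proof.* See Appendix C. ∎

**Theorem 4.** *Always $\Phi\le\Psi\le e\,\Phi$. For every $c<e$ there are $K$, $L<K$ and $\theta$ such that $\Psi\ge c\,\Phi$ for all $T\ge2$ when $P_j=T^{-(j-1)/L}$ for $j\le L$.*

*Proof.* See Appendix D. ∎

It follows that the supremum of $\limsup R_{\text{OD-TS}}/\Phi$, over instances and sequences with $H\to\infty$, equals $e$.

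*Remark 2.* Thompson sampling collects the necessary number of exposures, but overpays for them. It tests whether item $i$ belongs in slot $m$ by putting it in slot $m$. By that time a deeper slot may be seen often enough to run the same test more cheaply.

### 4.4 Exposure That Depends on the Displayed Items

Suppose that the system removes unavailable items from the ranking and enforces a cap for each category, after which the user sees the first $V(t)$ survivors. How far the user gets in the original ranking now depends on the items in it.

To cover such cases, let $M(1),M(2),\dots$ be i.i.d. matroids on $[K]$ with an unknown law, independent of the clicks. Write $\operatorname{cl}$ for closure in $M(t)$. Item $a_j$ is exposed if and only if $a_j\notin\operatorname{cl}\{a_1,\dots,a_{j-1}\}$, and $M(t)$ is revealed after the round. The exposed set is thus the greedy basis of the ranking. The ranking $(1,\dots,K)$ remains optimal, and regret is measured against it.

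Section 2 is the case of the uniform matroid of rank $V(t)$. Rank-one matroids give sleeping bandits [18], and a deterministic matroid gives matroid semi-bandits [19]. Put
$$
p(i\mid W)=\mathbb P\{i\notin\operatorname{cl}W\},\qquad P_{m,i}=p(i\mid[m-1]),\qquad \tilde P_{m,i}=\max\{P_{m,i},1/T\},
$$
$$
\Phi_{\rm mat}=\sum_{k<i}g_k\max_{m\le k}\frac{\log(\tilde P_{m,i}/\tilde P_{k+1,i})}{D_{m,i}}.
$$
In Algorithm 1, replace $\hat P_m$ by the empirical frequency $\hat p(i\mid\{b_1,\dots,b_{m-1}\})$, again set to 1 in the first round.

**Theorem 5.** *In this model, Theorem 1 holds with $\log(\tilde P_{m,i}/\tilde P_{k+1,i})$ in place of $\lambda_{k+1}-\lambda_m$, even for learners that see $M(t)$ before ranking. For every $\theta$ and $\rho>0$, the modified algorithm has regret at most $(1+\rho)\Phi_{\rm mat}+C(\theta,\rho)$ for every law of $M(t)$ and every $T$.*

*Proof.* See Appendix E. ∎

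## 5 Examples and Discussion

**A fixed carousel.** Let $L<K$, and fix $P$ with $P_L>0$. Then $\lambda_j=O(1)$ for $j\le L$ and $\lambda_j=\log T$ for $j>L$. Both $\Phi$ and $\Psi$ equal $\sum_{i>L}(\Delta_{L,i}/D_{L,i})\log T+O(1)$. Hence OD-Frontier and OD-TS both attain (1).

**A rarely reached slot.** Let $K=3$, $L=2$ and $P_2=T^{-\gamma}$ with $0<\gamma<1$. Writing $\gamma_0=1-D_{2,3}/D_{1,3}$, we obtain
$$
\frac{\Phi}{\log T}=\gamma g_1\left(\frac1{D_{1,2}}+\frac1{D_{1,3}}\right)+g_2\max\left\{\frac1{D_{1,3}},\frac{1-\gamma}{D_{2,3}}\right\},
$$
$$
\frac{\Psi-\Phi}{\log T}=\frac{g_1}{D_{1,3}}\left(\min\{\gamma/\gamma_0,1\}-\gamma\right)>0.
$$
So Thompson sampling is already suboptimal with three items.

On the same instance, OD-DMED-L has regret $\Omega(T^\gamma)$. With probability bounded away from zero, none of the first $\lfloor T^\gamma/2\rfloor$ users reaches slot 2, the first exposure of item 1 is not clicked, and the first exposure of item 2 is. That algorithm fills slot 1 greedily, so after initialization it keeps item 1 out of slot 1 throughout those rounds.

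**A feed containing the whole catalog.** If $L=K$ and $P_K>0$, then $H\le\log(1/P_K)$. The regret of OD-Frontier and OD-TS is bounded in $T$, and grows only logarithmically in $1/P_K$.

## 6 Conclusion

Formula (2) gives the first-order cost of learning to rank for every browsing-depth distribution. It is attained by exploring each item in the deepest slot that supplies the required exposure rate. Thompson sampling explores higher in the list and can lose a factor of $e$, but no more.

When $L<K$, the departure from (1) is of first order only if $\log(1/P_L)$ is comparable to $\log T$. We have not evaluated OD-Frontier empirically, and the additive constants in Theorems 3 and 5 are not explicit. Depth that depends on the user's clicks, and items that share information through features, are not covered.

## Appendix A. Proof of Theorem 1

Let $S(t)$ be the exposed set, and put $z_k(t)=\min\{V(t),k\}-|S(t)\cap[k]|\ge0$. Since $\theta_i=\theta_K+\sum_{k=i}^{K-1}g_k$,
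$$
R_A=\sum_{k<K}g_k\,\mathbb E\sum_{t\le T}z_k(t). \tag{5}
$$
Two properties follow from the definition of $z_k$:

- **(a)** $z_k(t)\ge\sum_{i>k}\mathbb 1\{i\in S(t),\,V(t)\le k\}$.
- **(b)** If $V(t)\ge m$ and the $m$th best item is not in $S(t)$, then $z_m(t)\ge1$.

Let $\tau_k=\lfloor1/\tilde P_{k+1}\rfloor$, so that $1\le\tau_k\le T$ and $\tau_kP_{k+1}\le1$.

**Lemma 1.** *Under the assumptions of Theorem 1, for $m\le k<i$,*
$$
\mathbb E\,n_i(\tau_k)\ge\frac{\lambda_{k+1}-\lambda_m-\log(96B/\varepsilon)}{d(\theta_i,\theta_m+\varepsilon)}.
$$

*Proof.* We may assume $\lambda_m<\lambda_{k+1}$, which implies $\tilde P_m=P_m$. Put $\tau=\tau_k$ and $\mu=\tau P_m\ge\frac12e^{\lambda_{k+1}-\lambda_m}$, and let $E=\{n_i(\tau)\ge\mu/2\}$.

By (a) and (5), $\mathbb E\,n_i(\tau)\le1+B/g_k\le2B/\varepsilon$. Hence $\mathbb P(E)\le4B/(\varepsilon\mu)$.

Use primes for the instance $\theta^{m,i}$. There $i$ is the $m$th best item, and its gap to the next item is $\varepsilon$. Let $X=\#\{t\le\tau:V(t)\ge m\}$, a binomial variable with mean $\mu$. By (b) and (5), $\mathbb E'(X-n_i(\tau))_+\le B/\varepsilon$. The Chebyshev and Markov inequalities give
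$$
\mathbb P'(E^c)\le\mathbb P'\{X<3\mu/4\}+\mathbb P'\{X-n_i(\tau)\ge\mu/4\}\le\frac{16}\mu+\frac{4B}{\varepsilon\mu}\le\frac{20B}{\varepsilon\mu}.
$$

By the chain rule, the divergence between the two laws of the first $\tau$ rounds is $\mathrm{KL}=\mathbb E[n_i(\tau)]\,d(\theta_i,\theta_m+\varepsilon)$. The Bretagnolle–Huber inequality [21, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$. Therefore $\mathrm{KL}\ge\log(\varepsilon\mu/(48B))$, which proves the lemma. ∎

*Proof of Theorem 1.* By (a), $\mathbb E\sum_{t\le\tau_k}z_k(t)\ge\sum_{i>k}(\mathbb E\,n_i(\tau_k)-1)$. Insert this and Lemma 1 into (5), and use $\sum_kg_k(K-k)\le K$. ∎

## Appendix B. Proof of Theorem 2

We begin with tools that are also used in the later appendices.

**Click tables.** Draw in advance an infinite i.i.d. click sequence for each item. The $n$th exposure of an item reveals the $n$th entry of its sequence. A subscript $(i,n)$, as in $\hat\theta_{i,n}$ or $\phi_{i,n}$, denotes a quantity computed from the first $n$ entries. Given the tables and the past, $V(t)$ and the learner's fresh randomness are independent and keep their laws. An exposure of $i$ occurs *at count $n$* if $n_i(t-1)=n$. There is at most one such exposure for each pair $(i,n)$.

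**Regret by slot.** Let $Y_{j,i}$ be the total number of exposures of item $i$ in slot $j$. Dropping the nonpositive terms in the definition of regret gives
$$
R_A\le\sum_{j<i}\Delta_{j,i}\,\mathbb EY_{j,i}=\sum_{k<i}g_k\sum_{j\le k}\mathbb EY_{j,i}. \tag{6}
$$

**Empirical frequencies.** Let $\hat p_t$ be the frequency of an event of probability $p$ in $t-1$ independent trials. Chernoff's bounds give $\mathbb P\{\hat p_t\le p/2\}\le e^{-(t-1)p/8}$, and $\mathbb P\{\hat p_t\ge z\}\le e^{-(t-1)z/8}$ for $z\ge2p$. Consequently,
$$
\sum_t\mathbb P\{\hat p_t\le p/2\}\le\frac9p,\qquad
\sum_t\mathbb P\{\hat p_t\ge z\}\le\frac9z\ \ (z\ge2p),\qquad
\sum_t\mathbb P\{\hat p_t\notin[p/2,2p]\}\le\frac{14}p. \tag{7}
$$

We regard $x_i$ and $j_i$ in (3) as defined for every item in every round. They are determined by the past.

**Lemma 2.** *Fix $i$ and $n$, and let $\xi\in(0,1]$ be a function of the tables. Given the tables, the expected number of rounds with $n_i(t-1)=n$ and $x_i\ge\xi$ is at most $11K/\xi$.*

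*Proof.* Consider such a round in which $\hat P_{j_i}\le2P_{j_i}$. Item $i$ is exposed with conditional probability at least
$$
\frac1K\cdot\frac{x_i}{\hat P_{j_i}}\cdot P_{j_i}\ge\frac{\xi}{2K}.
$$
This also holds if $j_i$ equals the base rank $r$, since then $x_i=\hat P_r$. Only one exposure can occur at count $n$, so the expected number of these rounds is at most $2K/\xi$.

In every other round under consideration, $\hat P_j\ge\max\{\xi,2P_j\}$ for some $j$. By (7), their expected number is at most $9K/\xi$. ∎

Call a round *$m$-bad* if $\hat P_m\notin[P_m/2,2P_m]$ or $U_{b_m}<\theta_m$.

**Lemma 3.** *If $P_m>0$, the expected number of $m$-bad rounds is at most $25/P_m$.*

*Proof.* The first condition contributes at most $14/P_m$. Suppose that it fails and that $U_{b_m}<\theta_m$. Some item $l\le m$ has base rank at least $m$, so $U_l\le U_{b_m}<\theta_l$. Hence
$$
\phi_l(\theta_l)<1\quad\text{and}\quad x_l\ge\tfrac12P_m\,\phi_l(\theta_l).
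$$
The event $\phi_{l,n}(\theta_l)<1$ requires $n\ge1$ and $\hat\theta_{l,n}<\theta_l$. This leaves at most $n$ possible values $x$ of $\hat\theta_{l,n}$, each of probability at most $e^{-nd(x,\theta_l)}$. Therefore
$$
\mathbb E\,\frac{\mathbb 1\{\phi_{l,n}(\theta_l)<1\}}{\phi_{l,n}(\theta_l)}\le\frac n{w_n}. \tag{8}
$$
Apply Lemma 2 with $\xi=P_m\phi_{l,n}(\theta_l)/2$, and sum over $l$ and $n$. Since $\sum_nn/(n+1)^3<1/2$, the result is at most $(22K/P_m)\cdot K\sum_nn/w_n\le11/P_m$. ∎

**Lemma 4.** *Let $0<x<y<1$ and $c_\varepsilon=1-\varepsilon\log(e/\varepsilon)$. Then $d(x+\varepsilon(y-x),y)\ge c_\varepsilon\,d(x,y)$.*

*Proof.* Let $v(u)=z(1-z)$ at $z=x+u(y-x)$. Taylor's formula in the first argument of $d$ gives
$$
d(x,y)=(y-x)^2\int_0^1\frac{u}{v(u)}\,du,\qquad d(x,y)-d(x+\varepsilon(y-x),y)=(y-x)^2\int_0^1\frac{\min\{u,\varepsilon\}}{v(u)}\,du.
$$
Since $v$ is positive and concave, $u/v(u)$ is nondecreasing. The function $\min\{1,\varepsilon/u\}$ is nonincreasing and has integral $\varepsilon\log(e/\varepsilon)$. By Chebyshev's integral inequality, the integral of their product is at most the product of their integrals. ∎

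*Proof of Theorem 2.*

**Step 1: bad rounds.** Suppose that item $i$ is promoted to slot $j$, and let $m$ be the smallest maximizer in (3). Then $\hat P_{j+1}<x_i\le\hat P_m$, so $m\le j$.

Call an exposure in slot $j$ *irregular* if the round is $j$-bad, or if the item was promoted and the round is $m$-bad for its maximizer $m$. At most one item is promoted per round. A round therefore contains at most $2\sum_m\mathbb 1\{V(t)\ge m,\ t\text{ is }m\text{-bad}\}$ irregular exposures. By Lemma 3, irregular exposures contribute at most $50K$ to (6).

**Step 2: regular exposures.** Fix $k<i$, and put $k'=\min\{k,L\}$. Call a count $n$ *open* if
$$
\max_{m\le k'}\tilde P_m\,\phi_{i,n}(\theta_m)\ge\tilde P_{k+1}/4,
$$
and *closed* otherwise. Consider a regular exposure of $i$ in a slot $j\le k$. Necessarily $j\le k'$.

If $i$ was not promoted, its base rank is $j$ or $j-1$. Then $U_i\ge U_{b_j}\ge\theta_j$, so $\phi_i(\theta_j)=1$ and the count is open.

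If $i$ was promoted at a closed count, then
$$
\hat P_{k+1}\le\hat P_{j+1}<x_i\le2P_m\phi_i(\theta_m)<\tilde P_{k+1}/2.
$$
The conditional probability of such an exposure is at most $x_iP_j/(K\hat P_j)\le\tilde P_{k+1}/K$. The expected number of rounds with $\hat P_{k+1}<\tilde P_{k+1}/2$ is at most $9/\tilde P_{k+1}$. This follows from (7) if $\tilde P_{k+1}=P_{k+1}$, and from $T=1/\tilde P_{k+1}$ otherwise. So closed counts contribute at most $9/K$ regular exposures in expectation.

Let $O_{k,i}$ be the number of open counts $n<T$. We have shown that
$$
R_{\text{OD-Frontier}}\le\sum_{k<i}g_k\,\mathbb EO_{k,i}+50K+9. \tag{9}
$$

**Step 3: open counts.** Put $\delta=\Delta_{k',i}$. By Hoeffding's inequality, the expected number of $n\ge1$ with $\hat\theta_{i,n}>\theta_i+\varepsilon\delta$ is at most $1/(2\varepsilon^2\delta^2)$. For every other open $n\ge1$, some $m\le k'$ satisfies
$$
n\,d(\theta_i+\varepsilon\Delta_{m,i},\theta_m)\le\lambda_{k+1}-\lambda_m+\log(4w_n).
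$$
The divergence on the left is at least $c_\varepsilon D_{m,i}$ by Lemma 4, and at least $\delta^2/2$ by Pinsker's inequality. Thus
$$
n\le\frac{N_{k,i}}{c_\varepsilon}+\frac{2\log(4w_n)}{\delta^2}\qquad\text{and}\qquad n\le\frac{2(H+\log(4w_n))}{\delta^2}. \tag{10}
$$
Using $\log(n+1)\le\sqrt{n+1}$, the second inequality gives $\sqrt{n+1}\le2\delta^{-2}(H+\log(4K^2)+4)$. Substituting this into the first yields
$$
\mathbb EO_{k,i}\le\frac{N_{k,i}}{c_\varepsilon}+\frac C{\Delta_{k',i}^2}\left(\frac1{\varepsilon^2}+\log\frac{K(2+H)}{\delta_i}\right).
$$
For every $z>0$, comparing the $k$th term with the integral over $[\Delta_{k+1,i},\Delta_{k,i}]$ gives
$$
\sum_{k<i:\ \Delta_{k',i}\ge z}\frac{g_k}{\Delta_{k',i}^2}\le\int_0^\infty\frac{dy}{\max\{y,z\}^2}=\frac2z. \tag{11}
$$
Taking $z=\delta_i$ and using (9) proves the first bound.

**Step 4: the gap-free bound.** In (6), the pairs with $\Delta_{k',i}<z$ contribute at most $z\sum_i\mathbb E\,n_i(T)=zT\,\mathbb E[V(1)]$. For the other pairs take $\varepsilon=1/2$. The second inequality in (10), with $n<T$, gives $\mathbb EO_{k,i}\le C\log(KT)/\Delta_{k',i}^2$. By (11) and Steps 1 and 2, the regret is at most
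$$
zT\,\mathbb E[V(1)]+CK\log(KT)/z+CK.
$$
Optimize over $z$. The term $CK$ can be absorbed because the regret never exceeds $T\,\mathbb E[V(1)]$. ∎

## Appendix C. Proof of Theorem 3

Let $\kappa=\min_{m<i}(D_{m,i}-D_{m+1,i})>0$. Take $\varepsilon>0$ with $2\varepsilon<\min\{g_1,\dots,g_{K-1},1-\theta_1,\theta_K\}$, and put
$$
\eta=\varepsilon+\max\{|d^+(x,y)-D_{m,i}|:\ m\le i,\ |x-\theta_i|\le\varepsilon,\ |y-\theta_m|\le\varepsilon\}.
$$
Since $\eta\to0$ as $\varepsilon\to0$, we may assume $\eta\le\kappa/8$. In this appendix, $C\ge1$ denotes constants that depend only on $\theta$ and $\varepsilon$. Set $\hat\theta_{i,0}=\theta_i$.

Let $q_{i,n}(y)$ be the posterior probability that $\tilde\theta_i>y$ at count $n$. With $s=n\hat\theta_{i,n}$ clicks, it equals $\mathbb P\{\mathrm{Bin}(n+1,y)\le s\}$. We have
$$
\frac{1-y}{n+1}e^{-nd^+(\hat\theta_{i,n},y)}\le q_{i,n}(y)\le e^{-nd^+(\hat\theta_{i,n},y)},\qquad
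1-q_{i,n}(y)\le e^{-nd(\hat\theta_{i,n},y)}\ \text{ if }y<\hat\theta_{i,n}. \tag{12}
$$
The upper bounds are Chernoff's bounds for $\mathrm{Bin}(n,y)$. For the lower bound, use $q_{i,n}(y)\ge(1-y)\,\mathbb P\{\mathrm{Bin}(n,\max\{y,\hat\theta_{i,n}\})=s\}$ and the standard estimate $\mathbb P\{\mathrm{Bin}(n,p)=s\}\ge e^{-nd(s/n,p)}/(n+1)$.

Call item $l$ *loose* at count $n$ if $q_{l,n}(\theta_l+\varepsilon)>1/(2K)$, and let $\Lambda$ be the number of loose pairs $(l,n)$. By (12) and Hoeffding's inequality, $\mathbb E\,q_{l,n}(\theta_l+\varepsilon)\le2e^{-n\varepsilon^2/2}$, so $\mathbb E\Lambda\le C$. Items are exposed while loose at most $\Lambda$ times in total.

We repeatedly use the fact that the item with the largest sample among $\{m,\dots,K\}$ occupies one of the first $m$ slots.

**Lemma 5.** *For every item $l$, $\;P_l\sum_t\mathbb P\{\tilde\theta_l(t)\le\theta_l-\varepsilon\}\le C$.*

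*Proof.* Condition on the past. Put $y=\theta_l-\varepsilon$, $E=\{\tilde\theta_l\le y\}$ and $q=1-\mathbb P(E)$. Define two further events:

- $G$: every non-loose item $l'>l$ has $\tilde\theta_{l'}\le\theta_{l'}+\varepsilon$.
- $G_0$: every item $l'>l$ has $\tilde\theta_{l'}\le y$.

Both are independent of $E$, and $\mathbb P(G)\ge1/2$. Hence
$$
\mathbb P(E)\le2\,\mathbb P(E\cap G\cap G_0^c)+2\,\frac{1-q}q\,\mathbb P(E^c\cap G_0).
$$
On the first event on the right, a loose item occupies one of the first $l$ slots. On the second, item $l$ does. Multiplying by $P_l$ and summing over rounds bounds the quantity in the lemma by
$$
2\,\mathbb E\Lambda+2\sum_{n\ge0}\mathbb E\,\frac{1-q_{l,n}(y)}{q_{l,n}(y)}.
$$

It remains to show that the series converges. If $\hat\theta_{l,n}\ge\theta_l-\varepsilon/2$, then (12) bounds the ratio by $(n+1)e^{-n\varepsilon^2/2}/(1-y)$. Each of the at most $n+1$ remaining values $x$ has probability at most $e^{-nd(x,\theta_l)}$ and satisfies $d(x,\theta_l)-d^+(x,y)\ge\varepsilon^2/2$. For $x\ge y$ this is Pinsker's inequality, and for $x<y$ it follows from $d(x,\theta_l)\ge d(x,y)+d(y,\theta_l)$. By (12), the $n$th term of the series is therefore $O((n+1)^2e^{-n\varepsilon^2/2})$. ∎

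Let $Z_{i,n}$ be the number of rounds $t\le T$ with $n_i(t-1)=n$, and let $A_{i,n}=\{|\hat\theta_{i,n}-\theta_i|\le\varepsilon\}$.

**Lemma 6.** *$\mathbb E[Z_{i,n}\mathbb 1\{A_{i,n}\}]\le Ce^{\ell_i(n)+\eta n}$.*

*Proof.* Let $m\le i$ attain the minimum in $\ell_i(n)$. If $P_m\le1/T$, the claim follows from $Z_{i,n}\le T=e^{\lambda_m}$.

Otherwise $P_m=e^{-\lambda_m}$. Put $q=q_{i,n}(\theta_m+\varepsilon)$. In a round counted by $Z_{i,n}$, with conditional probability at least $q/2$, we have $\tilde\theta_i>\theta_m+\varepsilon$ while every non-loose item $l\ge m$ other than $i$ has $\tilde\theta_l\le\theta_l+\varepsilon$. If also $V(t)\ge m$, then $i$ or a loose item is exposed. This can happen in at most $1+\Lambda$ of these rounds, so
$$
\mathbb E[Z_{i,n}\mid\text{tables}]\le\frac{2(1+\Lambda)}{P_mq}.
$$
On $A_{i,n}$, (12) and $n+1\le Ce^{\varepsilon n}$ give $1/q\le Ce^{n(D_{m,i}+\eta)}$. Take expectations. ∎

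**Lemma 7.** *For $j<i$, $\;\mathbb EY_{j,i}\le\nu_{j,i}+8\eta H/\kappa^2+C$.*

*Proof.* Exposures at counts $n$ where $A_{i,n}$ fails contribute at most $C$, by Hoeffding's inequality. Suppose next that $i$ is exposed in slot $j$ with $\tilde\theta_i\le\theta_j-\varepsilon$. Some item $l\le j$ is ranked below $i$, so $\tilde\theta_l\le\theta_l-\varepsilon$ and $V(t)\ge l$. By Lemma 5, these exposures also contribute at most $C$.

Put $\chi(u)=\lambda_j+uD_{j,i}-\ell_i(u)\ge0$. By (12) and Lemma 6, the probability that one of the remaining exposures occurs at count $n$ is at most
$$
\min\left\{1,\;P_je^{-n(D_{j,i}-\eta)}\,\mathbb E[Z_{i,n}\mathbb 1\{A_{i,n}\}]\right\}\le\min\{1,Ce^{2\eta n-\chi(n)}\}.
$$
For $n>2H/\kappa$ we have $\chi(n)\ge\kappa n-H\ge\kappa n/2$, so these terms sum to at most $C$.

For the other $n$, put $z_0=4\eta H/\kappa+\log C$. The $n$th term is at most
$$
\min\{1,e^{z_0-\chi(n)}\}=\int_0^\infty e^{-z}\,\mathbb 1\{\chi(n)\le z_0+z\}\,dz.
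$$
The function $\chi$ is convex and piecewise linear. Outside an interval of length $\nu_{j,i}$, its slope has absolute value at least $\kappa$. Hence $\{\chi\le z_0+z\}$ is an interval of length at most $\nu_{j,i}+2(z_0+z)/\kappa$. Summing over $n$ gives at most $\nu_{j,i}+1+2(z_0+1)/\kappa$. ∎

*Proof of Theorem 3.* Write $X\preceq Y$ if, for every $\rho>0$, we have $X\le Y+\rho H+C(\theta,\rho)$ for all $P$ and $T$. Lemma 7 says that $\mathbb EY_{j,i}\preceq\nu_{j,i}$. By (6), $R_{\text{OD-TS}}\preceq\Psi$.

In particular, OD-TS has regret $O(1+H)$ on each fixed instance. So Lemma 1 applies with $B=C(1+H)$. Taking $k=i-1$ and $\varepsilon$ small gives $N_{i-1,i}\preceq\mathbb E\,n_i(\tau_{i-1})$. During the first $\tau_{i-1}$ rounds, item $i$ receives at most $\tau_{i-1}P_i\le1$ expected exposures in slots $j\ge i$. Together with (4), this shows that
$$
\sum_{j<i}\nu_{j,i}\preceq\sum_{j<i}\mathbb EY_{j,i}.
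$$
Subtracting the upper bounds for all slots but one gives $\nu_{j,i}\preceq\mathbb EY_{j,i}$ for each $j<i$.

It remains to convert exposures into regret. For any ranking, the partial sums $\sum_{l\le j}(\theta_l-\theta_{a_l})$ are nonnegative, so the $j$th is at least $(\theta_j-\theta_{a_j})_+$. Summation by parts then gives
$$
R_{\text{OD-TS}}\ge\sum_{j<i:\,P_j>0}\left(1-\frac{P_{j+1}}{P_j}\right)\Delta_{j,i}\,\mathbb EY_{j,i}.
$$
Comparing lines $j$ and $j+1$ shows that $\nu_{j,i}\le(\lambda_{j+1}-\lambda_j)/\kappa$. If $P_j=0$, this is zero. Otherwise $\lambda_{j+1}-\lambda_j\le\log(P_j/P_{j+1})$, so $(P_{j+1}/P_j)\,\nu_{j,i}\le1/\kappa$. Hence $\Psi\preceq R_{\text{OD-TS}}$. ∎

## Appendix D. Proof of Theorem 4

Let $\Phi_i$ and $\Psi_i$ be the contributions of item $i$ to $\Phi$ and $\Psi$.

**The inequalities.** Fix $i\ge2$, and write $\ell=\ell_i$ and $N=N_{i-1,i}$. Let $G$ be the inverse of the increasing convex function $x\mapsto d(\theta_i,\theta_i+x)$. Then $G$ is increasing and concave, with $G(0)=0$ and $G(D_{j,i})=\Delta_{j,i}$. The function $F=G\circ\ell'$ vanishes beyond $N$, and $\Psi_i=\int_0^NF(u)\,du$.

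For $0<u<N$, let $J(u)=\max\{j:\lambda_j\le\ell(u)\}$. For $k<i$,
$$
u<N_{k,i}\iff\ell(u)<\lambda_{k+1}\iff J(u)\le k.
$$
In particular $J(u)<i$, and
$$
\Phi_i=\int_0^N\sum_{k=J(u)}^{i-1}g_k\,du=\int_0^N\Delta_{J(u),i}\,du.
$$
A line $j$ that is minimal at $u$ has $\lambda_j\le\ell(u)$, so $j\le J(u)$. This proves $\Phi_i\le\Psi_i$.

For the other direction, note that
$$
\ell(eu)\le\lambda_{J(u)}+eu\,D_{J(u),i}\le\ell(u)+eu\,D_{J(u),i}.
$$
Apply Jensen's inequality to $\ell'(v)\mathbb 1\{v\ge u\}$ under the uniform distribution on $[0,eu]$. It gives
$$
\Delta_{J(u),i}\ge G\left(\frac1{eu}\int_u^{eu}\ell'(v)\,dv\right)\ge\frac1{eu}\int_u^{eu}F(v)\,dv.
$$
Integrating over $u$ and changing the order of integration,
$$
\Phi_i\ge\int_0^NF(v)\int_{v/e}^{v}\frac{du}{eu}\,dv=\frac{\Psi_i}e.
$$

**Sharpness.** For the stated $P$, we have $\lambda_j=(j-1)H/L$ for $j\le L$ and $\lambda_j=H$ for $j>L$. Both $\Phi$ and $\Psi$ are then proportional to $H$, so their ratio does not depend on $T$.

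Fix $\sigma,\beta\in(0,1)$, and put $\theta_j=\sigma\beta^j$ for $j\le L$. Consider an item $i>L$. Its contributions depend only on $\theta_i$ and the first $L$ items. As $\theta_i\downarrow0$, for $j\le L$,
$$
\Delta_{j,i}\to\theta_j,\qquad D_{j,i}\to-\log(1-\theta_j)\in[\theta_j,\ \theta_j/(1-\sigma)].
$$
Since $\sum_{j\le L}D_{j,i}\nu_{j,i}=\ell_i(\infty)-\ell_i(0)=H$, we get $\liminf\Psi_i\ge(1-\sigma)H$.

Put $Q=\max_{r\ge1}r\beta^{r-1}$, so that $Q\le1/(e\beta\log(1/\beta))\le1/(e\beta(1-\beta))$. In the limit, each $k<L$ contributes at most
$$
(1-\beta)\theta_k\max_{m\le k}\frac{(k+1-m)H}{L\theta_m}\le\frac{(1-\beta)QH}L
$$
to $\Phi_i$. The indices $k\ge L$ have total weight $\theta_L-\theta_i$ and together contribute at most $QH/L$. Hence
$$
\limsup\Phi_i\le\frac H{e\beta}\left(1+\frac1{(1-\beta)L}\right).
$$

Fix $c<c'<e$. Choose $\sigma$ small, $\beta$ close to one, and then $L$ large. Whenever $\theta_i$ is small enough, we then have $\Psi_i\ge c'\Phi_i$ and $\Psi_i\ge H/2$. Give the last $K-L$ items distinct values this small. The contributions of the first $L$ items do not depend on $K$, so $\Psi\ge c\,\Phi$ for large $K$. ∎

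## Appendix E. Proof of Theorem 5

### E.1 Lower bound

Put $z_k(t)=\operatorname{rank}[k]-|S(t)\cap[k]|$. All bases have the same size, so (5) still holds. The two properties used in Appendix A take the following form.

- **(a)** $z_k(t)\ge\sum_{i>k}\mathbb 1\{i\in S(t)\cap\operatorname{cl}[k]\}$, because $S(t)\cap\operatorname{cl}[k]$ is independent.
- **(b)** If the $m$th best item is unexposed and lies outside the closure of the $m-1$ best items, then $z_m(t)\ge1$.

Now repeat Appendix A with three substitutions:

- $\tau_k$ becomes $\tau_{k,i}=\lfloor1/\tilde P_{k+1,i}\rfloor$.
- The event $V(t)>k$ becomes $i\notin\operatorname{cl}[k]$.
- The event $V(t)\ge m$ becomes $i\notin\operatorname{cl}[m-1]$.

These events are i.i.d. over time, with probabilities $P_{k+1,i}$ and $P_{m,i}$. In the final step, sum the $i$th indicator in (a) over $t\le\tau_{k,i}$. Properties (a) and (b) hold on every sample path, so it does not matter whether $M(t)$ is revealed before or after the ranking. ∎

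### E.2 Upper bound

Here $C$ depends only on $\theta$, and hence may depend on $K$. Let $W_m=\{b_1,\dots,b_{m-1}\}$. Let $S^b$ and $S^*$ be the greedy bases of $M(t)$ for the base ranking and the optimal ranking. For every prefix $W$ of a ranking, the part of its greedy basis that lies in $W$ spans $W$.

Call item $l$ *accurate* if $\theta_l\le U_l<\theta_{l-1}$, where $\theta_0=\infty$. By (8), Hoeffding's inequality and $(\log w_n)/n\to0$, the expected number of counts at which $l$ is inaccurate is at most $C$. Call a round *clean* if $S^b=S^*$ and every item in $S^b$ is accurate. Let $\zeta_t$ be the conditional probability, given the past, that round $t$ is not clean.

**Lemma 8.** *$\sum_t\mathbb E\zeta_t\le C$.*

*Proof.* The base ranking is presented with probability at least $1/K$, independently of $M(t)$. Hence the expected number of rounds in which $S^b$ contains an inaccurate item is at most $C$.

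Suppose that all items of $S^b$ are accurate but $S^b\ne S^*$. Then $|S^b\cap[k]|<\operatorname{rank}[k]$ for some $k$. The set $W=\{l:U_l\ge\theta_k\}$ is a prefix of the base ranking, and accuracy gives $S^b\cap W=S^b\cap[k]$. So some item $l\le k$ lies outside $\operatorname{cl}W$.

Fix a triple $(k,W,l)$ with $l\le k$ and $p(l\mid W)>0$. In every round with $\{l':U_{l'}\ge\theta_k\}=W$, we have $U_l\le U_{b_{|W|+1}}<\theta_l$. Therefore $\phi_l(\theta_l)<1$ and $x_l\ge\hat p(l\mid W)\,\phi_l(\theta_l)$. The proofs of Lemmas 2 and 3, with a union bound over subsets in place of slots, bound the expected number of these rounds by $C/p(l\mid W)$. In each of them, $l\notin\operatorname{cl}W$ has conditional probability $p(l\mid W)$. Summing over the finitely many triples proves the lemma. ∎

Rounds that are not clean thus cost at most $C$ in total. In a clean round, regret can arise only from the promotion of an item $i$ to a slot $j$. The indicator of $i\notin\operatorname{cl}W_m$ is nonincreasing in $m$. Hence the promotion either leaves the greedy basis unchanged, or adds $i$ and removes one item $f\in S^b$ of base rank at least $j$. The loss is then $\theta_f-\theta_i\le\sum_{k<i}g_k\mathbb 1\{f\le k\}$.

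Fix $k<i$. Call such an event with $f\le k$, in a clean round, an *exchange*. Every exchange is an exposure of $i$. Put $\pi=\tilde P_{k+1,i}$, and call a count $n$ open if $\max_{m\le k}\tilde P_{m,i}\,\phi_{i,n}(\theta_m)\ge\pi/16$, and closed otherwise.

**Lemma 9.** *The expected number of exchanges at closed counts is at most $C$.*

*Proof.* Let $j=j_i$, and let $m\le j$ be the smallest maximizer in (3). First discard the rounds in which $\hat p(i\mid W)\notin[p(i\mid W)/2,\,2p(i\mid W)]$ for $W=W_j$ or $W=W_m$. In such a round an exchange has conditional probability at most $p(i\mid W_j)\le p(i\mid W)$. By (7), summed over $W$, these rounds contribute at most $C$. In the remaining rounds an exchange has conditional probability at most $2x_i$.

An exchange requires $U_{b_j}\ge U_f\ge\theta_k$, so we may restrict to rounds with $U_{b_j}\ge\theta_k$. Let $s\le k$ be the smallest index with $\theta_s\le U_{b_m}$. If the round is clean, accuracy gives $S^*\cap[s-1]\subseteq W_m$ and $S^b\cap W_{j+1}\subseteq[k]$. Taking closures and then conditional probabilities,
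$$
p(i\mid W_m)\le P_{s,i}+\zeta_t,\qquad p(i\mid W_{j+1})\ge P_{k+1,i}-\zeta_t.
$$
At a closed count, the first inequality gives
$$
x_i\le2(P_{s,i}+\zeta_t)\,\phi_i(\theta_s)\le\pi/8+2\zeta_t.
$$
There are three cases.

- If $\zeta_t\ge\pi/16$, then $x_i\le4\zeta_t$. These rounds contribute at most $C$ by Lemma 8.
- If $\zeta_t<\pi/16$ and $\pi=1/T$, then $x_i<\pi/4$. These rounds contribute at most $1/2$.
- Otherwise $x_i<\pi/4$ and $p(i\mid W_{j+1})\ge\pi/2$, whereas $\hat p(i\mid W_{j+1})<x_i$ by the choice of $j$. By (7), summed over subsets, the expected number of these rounds is at most $C/\pi$. They contribute at most $C$. ∎

Finally, put $H_{\rm mat}=\max_i\log(\tilde P_{1,i}/\tilde P_{i,i})$. Step 3 of Appendix B, with $k'=k$ and 16 in place of 4, bounds the expected number of open counts. Together with Lemmas 8 and 9, it shows that the regret is at most
$$
\Phi_{\rm mat}/c_\varepsilon+C\left(\varepsilon^{-2}+\log(2+H_{\rm mat})\right).
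$$
The terms with $m=1$ and $k=i-1$ show that $H_{\rm mat}\le C\,\Phi_{\rm mat}$. Choosing $\varepsilon$ small completes the proof. ∎
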